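# A short primal proof of the Fampa–Anstreicher bound for Steiner trees in Euclidean d-space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the lower bound that Fampa and Anstreicher introduced into Smith's branch-and-bound (B&B) algorithm for the Euclidean Steiner problem in $\mathbb{R}^d$. The bound applies when a new terminal is merged with an edge of a full Steiner topology. It is obtained by fixing the dual variables of some of the other edges at values that were optimal before the merge. In the primal problem, fixing a variable replaces a norm by a linear function below it, and merging adds a nonnegative term. The theorem then follows by comparing four objective functions pointwise. Duality is needed only for the tree before the merge, and we prove that fact in a few lines. We also give short proofs of the accompanying results on the order of the merges and, under a cone condition, on strict increase of the bound.

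## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest tree that connects $N$ distinct points of $\mathbb{R}^d$, called *terminals*. The tree may have further nodes, called *Steiner nodes*. Its *topology* records which nodes are adjacent and leaves the positions of the Steiner nodes open. In a *full Steiner topology* the terminals are the leaves and every Steiner node has degree three. If edges of length zero are allowed, no other topologies need to be considered [7].

Smith [11] enumerates the full topologies by adding one terminal at a time. To *merge* a terminal with an edge, one subdivides the edge by a new Steiner node and joins that node to the terminal. A merge never lowers the minimal length, so the enumeration can be pruned. Refinements of this algorithm appear in [3,5,8,12], and exact methods are surveyed in [4].

Fampa and Anstreicher [3] bound the length after a merge by solving a small problem in which most dual variables keep their old values. Their main theorem [3, Theorem 1] places this bound between the minimal lengths before and after the merge. Their proof, the only one we know of, passes from four minimization problems to their duals by conic duality. It then constructs a dual solution for the enlarged tree, whose feasibility and value must be checked for two different forms of the constraint data.

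In this paper we compare the four minimization problems directly, using the Cauchy–Schwarz and triangle inequalities. This removes the duality theory for three of the four problems, the construction on the enlarged tree, and the division into cases. We prove the one remaining duality statement by setting a gradient to zero, so the argument depends on no cited result. It holds in every dimension, for every optimal dual solution, and for every set of fixed edges that omits the merged edge. Edges of length zero are allowed.

The tools are classical. Identity (1) below underlies Maxwell's length formula [7]. Lemma 1 is the known duality for sums of norms [1,9], and its proof uses the smoothing of Eyster, White and Wierwille [2]. Reading fixed multipliers as a relaxed objective is the idea of Lagrangian relaxation [6], and the inequality $\Delta\ge0$ below is the monotonicity on which Smith's algorithm rests. Our contribution is the observation that the same term $\Delta$ describes the merge in both the exact and the relaxed problem.

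Section 2 contains the whole proof of the main theorem. Section 3 treats the other theorems of [3]. Section 4 gives an example, which also shows that the signs in [3, Theorem 5] need to be adjusted.

**Notation.** Norms are Euclidean. We write $z^*(Q)$ for the infimum or supremum in an optimization problem $(Q)$. The problems have the same names as in [3].

## 2. The lower bound for descendants of a partial Steiner topology

Fix a full Steiner topology $T$ on at least three of the terminals, with edges $1,\dots,n$. Let the vector $y$ list the positions of its Steiner nodes. Orient the edges, and let

$$s_i(y)=c_i-A_i^Ty$$

be the position of the head of edge $i$ minus that of its tail. The problem of placing the Steiner nodes and its dual are

$$(P)\qquad \text{Min}\ \ L(y)=\sum_{i=1}^n\|s_i(y)\|,$$

$$(D)\qquad \text{Max}\ \ \sum_{i=1}^n c_i^Tx_i\quad\text{s.t.}\quad \sum_{i=1}^n A_ix_i=0,\quad \|x_i\|\le1,\ \ i=1,\dots,n.$$

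Problem $(D)$ has an optimal solution, since its feasible set is compact and contains $0$. Reversing edge $i$ only changes the signs of $c_i$, $A_i$ and $x_i$, so the orientation does not affect any optimal value below.

We call $x$ *balanced* if $\sum_iA_ix_i=0$. This means that at each Steiner node the vectors on the entering edges have the same sum as those on the leaving edges. For balanced $x$,

$$\sum_{i=1}^n c_i^Tx_i=\sum_{i=1}^n x_i^Ts_i(y)\qquad\text{for every }y.\tag{1}$$

**Lemma 1.** $z^*(P)\le z^*(D)$.

**Proof.** Let $\varepsilon>0$ and $r_i(y)=(\|s_i(y)\|^2+\varepsilon^2)^{1/2}$. The smooth function $\sum_ir_i(y)$ tends to infinity with $\|y\|$, because each Steiner node is joined by a path to a terminal. It therefore has a minimizer $y$. At this point put $x_i=s_i/r_i$, so that $\|x_i\|\le1$. The gradient $-\sum_iA_ix_i$ vanishes, and hence $x$ is feasible in $(D)$. Since

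$$x_i^Ts_i=r_i-\varepsilon^2/r_i\ \ge\ \|s_i\|-\varepsilon,$$

identity (1) gives $z^*(D)\ge L(y)-n\varepsilon\ge z^*(P)-n\varepsilon$. Let $\varepsilon\to0$. □

Let $\bar x$ be optimal in $(D)$, and partition the edges into a *fixed* set $\bar E$ and a *free* set $E$. Put $\bar v=\sum_{i\in\bar E}c_i^T\bar x_i$ and $\bar b=-\sum_{i\in\bar E}A_i\bar x_i$. The relaxed problem of [3] is

$$(\bar P)\qquad \text{Min}\ \ \bar L(y)=\bar v+\bar b^Ty+\sum_{i\in E}\|s_i(y)\|.$$

Substituting for $\bar v$ and $\bar b$ gives

$$\bar L(y)=\sum_{i\in\bar E}\bar x_i^Ts_i(y)+\sum_{i\in E}\|s_i(y)\|.\tag{2}$$

Now merge a new terminal $t$ with an edge $l\in E$, and call the resulting topology $T^+$. Let $a$ and $a'$ be the positions of the ends of $l$, whether these are terminals or Steiner nodes. Let $p$ be the position of the new Steiner node.

The problems $(P^+)$ and $(\bar P^+)$ are $(P)$ and $(\bar P)$ written for $T^+$. The data $\bar E$, $\bar v$, $\bar b$ are unchanged, and the free set $E^+$ is $E$ with $l$ replaced by the three new edges. In both objectives, therefore, the length of $l$ is replaced by the lengths of these three edges. With

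$$\Delta(y,p)=\|a-p\|+\|p-a'\|+\|p-t\|-\|a-a'\|,$$

the two problems are

$$(P^+)\quad\text{Min}\ \ L(y)+\Delta(y,p),\qquad\qquad(\bar P^+)\quad\text{Min}\ \ \bar L(y)+\Delta(y,p).$$

**Theorem 2** ([3, Theorem 1]). *For every optimal solution $\bar x$ of $(D)$ and every set $\bar E$ of edges with $l\notin\bar E$,*

$$z^*(P)=z^*(\bar P)\le z^*(\bar P^+)\le z^*(P^+).$$

**Proof.** By the Cauchy–Schwarz inequality, $\bar x_i^Ts_i(y)\le\|s_i(y)\|$ for all $i$ and $y$. Together with Lemma 1, (1) and (2), this gives

$$z^*(P)\le z^*(D)=\sum_{i=1}^n\bar x_i^Ts_i(y)\le\bar L(y)\le L(y).\tag{3}$$

Taking the infimum over $y$ yields $z^*(P)=z^*(D)=z^*(\bar P)$. By the triangle inequality $\Delta\ge0$, so

$$\bar L\ \le\ \bar L+\Delta\ \le\ L+\Delta.$$

Taking the infimum over $(y,p)$ yields the two inequalities. □

This completes the proof of the main theorem. The algorithm of [3] uses it through the following corollary. Let $(\bar D^+)$ be problem $(D)$ for $T^+$ with the added constraints $x_i=\bar x_i$, $i\in\bar E$.

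**Corollary 3** ([3, Corollary 2]). *Let $\bar x$ be optimal in $(D)$. For each edge $l$ choose a fixed set that omits $l$, and let $(\bar P_l^+)$ and $(\bar D_l^+)$ be the problems for merging $t$ with $l$. Let $z^{**}$ be the minimal length of a tree whose topology arises from $T$ by a sequence of merges that begins with $t$. Then*

$$z^{**}\ \ge\ \min_l z^*(\bar P_l^+)\ \ge\ \min_l z^*(\bar D_l^+).$$

**Proof.** Each merge after the first adds a nonnegative term to the length, so the first inequality follows from Theorem 2. If $x$ is feasible in $(\bar D_l^+)$, then (1) for $T^+$ and the Cauchy–Schwarz inequality on $E^+$ show that its value is at most $\bar L(y)+\Delta(y,p)$ for all $y$ and $p$. This gives the second inequality. □

## 3. Consequences for the branch-and-bound algorithm

The bounds of Corollary 3 are used in [3] to decide which terminal to add next. One must therefore know that no topology is lost when the order of the terminals varies. This is proved in [3] by interchanging consecutive merges. We use instead the restriction of a tree to a subset of its leaves, a standard device in phylogenetics [10].

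**Theorem 4** ([3, Theorem 3]). *If a topology $U$ arises from the full Steiner topology $T$ by merges, then it arises from $T$ by merges that add the new terminals in any prescribed order.*

**Proof.** For a set $R$ of at least three terminals of $U$, let $U[R]$ be the smallest subtree of $U$ containing $R$. Suppressing its nodes of degree two gives a full Steiner topology $U|R$. A merge only subdivides an edge and attaches a new leaf, so $U|R=T$ when $R$ is the terminal set of $T$.

Let $t\notin R$ be a terminal of $U$, and let $v$ be the node at which the path from $t$ first meets $U[R]$. The leaves of $U[R]$ are leaves of $U$, and all degrees in $U$ are at most three. Hence $v$ has degree two in $U[R]$, so it lies inside an edge of $U|R$. Merging $t$ with that edge gives $U|(R\cup\{t\})$. Repeating this step in the prescribed order leads from $T$ to $U$. □

We next ask when the bound is strictly larger than $z^*(P)=z^*(D)$. The two situations of [3, Theorems 4 and 5] can be treated together. Those theorems concern $(\bar D^+)$, so here we do use the extension of $\bar x$ to $T^+$ found in [3].

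**Theorem 5.** *Let $\bar y$ and $\bar x$ be optimal in $(P)$ and $(D)$. Consider a path of $k\in\{1,2\}$ edges in $T$ that starts at a terminal $c$ and has $l$ as its last edge. Suppose that its edges belong to $E$ and have nonzero length at $\bar y$. Let $u_1,\dots,u_k$ be their unit directions at $\bar y$ when the path is traversed from $c$. If $t-c$ is not a nonnegative combination of $u_1,\dots,u_k$, then $z^*(D)<z^*(\bar D^+)$.*

**Proof.** Orient the path away from $c$. At $y=\bar y$ equality holds throughout (3), so $\bar x_i^Ts_i(\bar y)=\|s_i(\bar y)\|$ for every $i$. Thus $\bar x$ has the value $u_j$ on the $j$th edge of the path. If $k=2$, balance at the middle node gives $\|u_1-u_2\|\le1$. Hence $u_1^Tu_j>0$ for each $j\le k$.

Separating $t-c$ from the closed convex cone generated by the $u_j$ gives a vector $w$ with $w^T(t-c)>0$ and all $w^Tu_j\le0$. Subtracting a small positive multiple of $u_1$ from $w$ makes all of these inequalities strict. Multiplying $w$ by a small positive number then ensures that

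$$\|w\|\le1,\qquad\|u_j+w\|\le1,\quad j=1,\dots,k.\tag{4}$$

In $T^+$, orient both halves of $l$ as $l$ was oriented, and give each the value $\bar x_l$. Orient the third new edge toward $t$ and give it the value $0$. This extension of $\bar x$ is balanced. By (1) its objective value is $z^*(D)$, because the edge vectors of the two halves sum to $s_l$.

Now add $w$ on every edge of the path from $c$ to $t$ in $T^+$. Balance is preserved and only free edges are changed, so by (4) the result is feasible in $(\bar D^+)$. The edge vectors along this path sum to $t-c$, and (1) gives

$$z^*(\bar D^+)\ \ge\ z^*(D)+w^T(t-c).\tag{5}$$

The last term is positive. □

The case $k=1$ is [3, Theorem 4]. The case $k=2$ is [3, Theorem 5] without its assumption that the two edges are not parallel, and with both edge vectors directed away from the terminal. The next section shows that this choice of signs matters.

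## 4. A numerical example

Take the four terminals $(\pm2,\pm\sqrt3)$ and Steiner nodes at $(\pm1,0)$. Join each Steiner node to the two terminals on its side, and let $l$ be the central edge. All five edges have length $2$ and their unit directions are balanced. By (1) this placement is optimal, and $z^*(P)=10$.

Let $c=(-2,\sqrt3)$, and let $E$ consist of $l$ and the edge at $c$. Then $u_1=(1/2,-\sqrt3/2)$ and $u_2=(1,0)$.

For $t=(0,3\sqrt3)$ the vector $w=-u_1$ satisfies (4), and (5) gives $z^*(\bar D^+)\ge12$. If the left Steiner node is placed at $c$ and the other two at $t$, then $\bar L=12$ and $\Delta=0$. Hence $z^*(\bar D^+)=z^*(\bar P^+)=12$.

For $t=(0,0)$ the new terminal lies on $l$. Then $z^*(P^+)=10$, and the bound cannot increase. This agrees with Theorem 5, since $t-c=2u_1+u_2$. In [3], however, an edge at a terminal points toward that terminal, so the two edge vectors are $(-1,\sqrt3)$ and one of $(\pm2,0)$. They generate a cone in the upper half-plane, which does not contain $t-c=(2,-\sqrt3)$. Read with those signs, [3, Theorem 5] would wrongly predict a strict increase. This affects neither the validity of the bound nor the correctness of the algorithm in [3].

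## 5. Conclusion

Fixing dual variables can only lower the length function, and optimality of the fixed values keeps its infimum unchanged. A merge with a free edge adds the same nonnegative term to the original function and to the lowered one. These two facts prove the theorem of Fampa and Anstreicher at full strength, with duality needed only for the parent problem.
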